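# MATROID MATCHING: A SHORT ANALYSIS OF LOCAL SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Sviridenko and Vondrák showed that local search is a PTAS for unweighted *matroid matching* in general matroids. We give a short proof that needs only the matroid extension axiom. It shows that local moves of size $s$ give a $(1+1/s)$-approximation, a bound recently obtained by Hajiaghayi and Mittal using M-convex functions on jump systems. The same idea shows that for unweighted matroid $k$-parity with $k\ge3$, local search attains the ratio that Hurkens and Schrijver proved for $k$-set packing, for every move size. In particular, for $0<\epsilon<2/k$, moves of size $O(\log(1/\epsilon))$ give a $1/(2/k-\epsilon)$-approximation.

**Key words.** matroid, matching, matroid parity, local search, approximation scheme.

**AMS subject classifications.** 68W25, 68R05, 05B35.

## 1. Introduction.

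An instance of matroid matching consists of a graph and a matroid on its vertices. The task is to find a largest matching that covers an independent set. The problem goes back to Lawler [10], and it contains both graph matching and matroid intersection. Lovász [12] solved it for matroids given by a linear representation. With only an independence oracle, an exact solution takes exponentially many queries [8, 13].

Lee, Sviridenko and Vondrák [11] proved that local search nevertheless comes arbitrarily close to the optimum. Their algorithm repeatedly trades a few edges of the current solution for a set with one more edge. Our purpose is to give a simpler proof of their theorem.

We work with the *matroid $k$-parity problem*. Here the ground set of a matroid $\mathcal M$ is partitioned into $n$ *hyperedges* of size $k$. A family of hyperedges is *feasible* if its union is independent, and we want a largest feasible family. For $k=2$, the hyperedges are called *pairs* and the problem is called *matroid parity*. A *$c$-approximation* is a feasible family of size at least $\mathrm{OPT}/c$. All our results concern this unweighted objective, with $\mathcal M$ an arbitrary matroid given by an independence oracle.

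Matroid matching in graphs and in $k$-uniform hypergraphs reduces to this problem in a standard way [11]. Give each hyperedge private copies of its vertices, and make copies of the same vertex parallel. The feasible families do not change, so our results hold for matroid matching too.

**Literature overview.** The greedy algorithm is a $k$-approximation [7]. Fujito [2] obtained the ratio $3/2$ for $k=2$ by two-for-one swaps, which were later studied for $k$-polymatroids in [1]. For $k$-set packing, Hurkens and Schrijver [6] determined the worst-case ratio of local search for every move size.

The main theorem of Lee, Sviridenko and Vondrák [11, Theorem 3.2] says that moves of size up to $5^{\lceil 1/(2\epsilon)\rceil}$ give a $(1+\epsilon)$-approximation for matroid parity. For $k\ge3$, they show that moves of size up to $\lceil1/\epsilon^3\rceil$ give a $1/(2/k-\epsilon)$-approximation [11, Theorem 5.2]. Their proof contracts a layer of the optimal solution and finds a move in the smaller instance by induction. It then repairs that move through a sequence of exchanges. Most of the proof is spent on this repair, which for $k=2$ multiplies the size of the move by five.

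Hamada and Iwata [5] used Pfaffians to show that moves of size $\lceil1/\epsilon\rceil$ suffice for linear matroid parity. Hajiaghayi and Mittal [4] extended this bound to all matroids, and also gave a PTAS for the weighted problem. As outlined in [4, §1.1], their analysis rests on a randomized interpolation between two feasible solutions. They derive it from the aggregation theorem of Kobayashi, Murota and Tanaka [9] for M-convex functions on jump systems. For large $k$, they also obtain the ratio $(1/4+\epsilon)k$ by a different, randomized algorithm.

**Our Results.** We prove that moves of size up to $s$ give a $(1+1/s)$-approximation for matroid parity (Theorem 3.1). This contains the main theorem of [11]. The bound is that of [4], and our contribution is the proof. It needs no repair step, contraction, linear algebra or jump systems.

The idea is to keep the layer from [11] and use the inductive move only as evidence that *some* improvement exists within a certain family of pairs. In that family, we take the improvement closest to the current solution. It spans the current solution, and a rank count then shows that it uses at most two pairs of the layer.

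The fact that a closest solution spans the current one is not new. Hamada and Iwata prove it for maximum solutions [5, proof of Lemma 3.1], following Gabow and Stallmann [3, proof of Theorem 2.1]. What we add is its use inside the induction, where it replaces the whole repair.

For $k\ge3$, we show that the Hurkens–Schrijver ratio holds for matroid $k$-parity for every move size (Theorem 4.1). To our knowledge this is new for general $k$ and $s$. It lowers the move size in [11, Theorem 5.2] from polynomial to logarithmic in $1/\epsilon$. The proof assigns costs to hyperedges, a device modeled on the auxiliary elements in the induction of [6].

Two elementary lemmas are proved in §2. We apply them to matroid parity in §3 and to matroid $k$-parity in §4.

## 2. Local moves and nullity.

Solutions are families of hyperedges, so $|A|$ counts hyperedges. For a family $T$, let $V(T)$ be its union and let $r(T)$ be the rank of $V(T)$. The *nullity*
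$$\eta(T)=k|T|-r(T)$$
is the least number of elements that must be removed from $V(T)$ to leave an independent set. We write $T+e$ for $T\cup\{e\}$.

**Definition 2.1.** *Let $A$ be feasible. A* local move *from $A$ is a feasible family $C$ with $|C|=|A|+1$. Its* size *is $|C\setminus A|$. We say that $C$ is a move* between $A$ and $W$ *if $C\subseteq A\cup W$. Among the moves between $A$ and $W$, one that maximizes $|C\cap A|$ is called* closest.

Thus a move of size $s$ removes $s-1$ hyperedges and adds $s$. The algorithm starts from any feasible family and performs moves of size at most $s$ until none is left. It makes at most $n$ moves and $n^{O(s)}$ oracle queries.

**Lemma 2.2.** *If $S\subseteq T$ and $S$ is feasible, then there is a feasible family $S'$ with $S\subseteq S'\subseteq T$ and $|S'|\ge|T|-\eta(T)$.*

*Proof.* Extend $V(S)$ to a base of $V(T)$. The base misses $\eta(T)$ elements, none of them in $V(S)$. Delete from $T$ the hyperedges that contain these elements. ∎

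**Lemma 2.3.** *If $C$ is a closest move between $A$ and $W$, then $\eta(C+a)\ge2$ for every $a\in A\setminus C$.*

*Proof.* Suppose that $\eta(C+a)\le1$. Apply Lemma 2.2 with $T=C+a$ and $S=(C\cap A)+a\subseteq A$. We get a feasible subfamily of $C+a$ that contains $S$ and has at least $|A|+1$ members. Trim it to exactly $|A|+1$ members, keeping $S$. The result is a move between $A$ and $W$ that shares more hyperedges with $A$ than $C$ does, a contradiction. ∎

## 3. PTAS for matroid parity.

In this section $k=2$.

**Theorem 3.1.** *For every integer $s\ge1$, local search with moves of size up to $s$ gives a $(1+1/s)$-approximation for unweighted matroid parity.*

Hence any $s\ge1/\epsilon$ gives a $(1+\epsilon)$-approximation. This includes the value $s=5^{\lceil1/(2\epsilon)\rceil}$ of [11], since $5^j\ge2j$ for all integers $j\ge1$. We deduce the theorem from a bound on the smallest move.

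**Lemma 3.2.** *Let $A,B$ be feasible solutions of matroid parity with $d=|B|-|A|\ge1$. Then there is a local move between $A$ and $B$ of size at most $|B\setminus A|/d$.*

Indeed, let $A$ be the output of the algorithm and let $B$ be an optimum with $|B|>|A|$. Every move from $A$ has size at least $s+1$, so the lemma gives $(s+1)(|B|-|A|)\le|B|$. This is the same as $|B|\le(1+1/s)|A|$.

*Proof of Lemma 3.2.* We use induction on $m=|B\setminus A|$, noting that $m\ge d$. By the extension axiom, there is a set $F\subseteq V(B\setminus A)$ of $2d$ elements such that $V(A)\cup F$ is independent.

*Base case: $F$ contains a pair.* Adding this pair to $A$ is a move of size $1\le m/d$. This case always applies when $m<2d$.

*General case.* Now $F$ meets $2d$ pairs of $B\setminus A$, each in one element. Let $Q$ be the family of these pairs. Only $2d$ elements of $V(A\cup Q)$ lie outside $V(A)\cup F$, so $\eta(A\cup Q)\le|Q|$. The family $(A\cap B)\cup Q$ is contained in $B$ and hence feasible. Lemma 2.2 therefore gives a feasible $A'$ with
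$$(A\cap B)\cup Q\ \subseteq\ A'\ \subseteq\ A\cup Q,\qquad |A'|\ge|A|.$$
In particular, $|B\setminus A'|=m-2d$.

*The inductive step.* There is a family $Z\subseteq B$ with $|Z|\le m/d-2$ such that $A'\cup Z$ contains a feasible solution of size $|A|+1$. If $|A'|>|A|$, take $Z=\emptyset$. If $|A'|=|A|$, apply the inductive hypothesis to $A'$ and $B$, and let $Z$ consist of the at most $(m-2d)/d$ pairs that the resulting move adds.

So there is a move between $A$ and $Q\cup Z$. Let $C$ be a closest one. By Lemma 2.3, $V(C)$ spans every pair of $A$, and therefore
$$r(A\cup C)=r(C)=2|A|+2.$$
The set $V(A)\cup(F\cap V(C))$ is independent and contained in $V(A\cup C)$. Hence $V(C)$ contains at most two elements of $F$, which means that $C$ contains at most two pairs of $Q$. We conclude that $|C\setminus A|\le|Z|+2\le m/d$. ∎

For graph matching, $Q$ consists of edges of $B$ at vertices left exposed by $A$, and the last step says that an augmenting path has only two ends. A path with $2s+1$ edges also shows that Theorem 3.1 is tight. Its $s$ even-numbered edges admit no move of size at most $s$, while the optimum has $s+1$ edges.

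## 4. Matroid $k$-parity.

We now allow larger hyperedges.

**Theorem 4.1.** *Let $k\ge3$ and $s\ge1$ be integers and let $p=\lceil s/2\rceil$. Put $\theta=k$ if $s$ is odd, and $\theta=2$ if $s$ is even. Local search with moves of size up to $s$ gives a $\rho$-approximation for unweighted matroid $k$-parity, where*
$$\rho=\frac{k(k-1)^p-\theta}{2(k-1)^p-\theta}.$$

Hurkens and Schrijver [6] showed that this ratio cannot be improved even for $k$-set packing, which is a special case.

For $s=2p-1$, the inequality $2(k-1)^p\ge k$ gives
$$\frac2k-\frac1\rho=\frac{k-2}{k\,((k-1)^p-1)}\le\frac1{(k-1)^p}.$$
Given $0<\epsilon<2/k$, take $p=\lceil\log_{k-1}(1/\epsilon)\rceil$. Then moves of size up to $2p-1$ give a $1/(2/k-\epsilon)$-approximation. Since $2p-1\le8^{p-1}\le1/\epsilon^3$, this implies [11, Theorem 5.2].

To prove Theorem 4.1, we let hyperedges carry costs. For a function $\ell$ on hyperedges, write $\ell(X)=\sum_{b\in X}\ell(b)$. Define
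$$g_0=0,\qquad g_1=1,\qquad g_t=\frac{g_{t-2}+k}{k-1}\quad(t\ge2).$$

**Lemma 4.2.** *Let $k\ge2$ and $t\ge0$ be integers, and let $A,B$ be feasible solutions of matroid $k$-parity with $d=|B|-|A|\ge1$. Give each $b\in B\setminus A$ a positive integer cost $\ell(b)$. If $\ell(C\setminus A)\ge t$ for every local move $C$ between $A$ and $B$, then $\ell(B\setminus A)\ge g_t\,d$.*

To obtain the theorem, let $A$ be the output of the algorithm and let $B$ be an optimum with $|B|>|A|$. With unit costs and $t=s+1$, the lemma gives $|B|\ge g_{s+1}(|B|-|A|)$. For $k\ge3$, the difference $\frac{k}{k-2}-g_t$ equals $\frac{k}{k-2}$ at $t=0$ and $\frac{2}{k-2}$ at $t=1$. It is divided by $k-1$ whenever $t$ grows by two. Hence
$$g_{s+1}=\frac{k-\theta(k-1)^{-p}}{k-2}>1,\qquad |B|\le\frac{g_{s+1}}{g_{s+1}-1}\,|A|=\rho\,|A|.$$
For $k=2$ we have $g_t=t$, so the lemma also contains Theorem 3.1.

*Proof of Lemma 4.2.* Let $m=|B\setminus A|$ and $L=\ell(B\setminus A)$, so that $L\ge m\ge d$. We use induction on $t$.

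*Base case: $t\le1$.* The claim follows from $L\ge d$.

*General case: $t\ge2$.* Extend $V(A)$ to a base of $V(A\cup B)$. For $b\in B\setminus A$, let $c(b)$ be the number of elements of $b$ outside this base. Then
$$\eta(A\cup X)\le c(X)\qquad\text{for all }X\subseteq B\setminus A.\tag{4.1}$$
The base has at least $k|B|$ elements, so $c(B\setminus A)\le k|A\setminus B|=k(m-d)$. Define new costs
$$\ell'(b)=\ell(b)+c(b)-2.$$
These are nonnegative. This is clear if $c(b)\ge1$. If $c(b)=0$, then $A+b$ is a move, so $\ell(b)\ge t\ge2$. The new total $L'=\ell'(B\setminus A)$ satisfies
$$L'\le L+k(m-d)-2m\le(k-1)L-kd.$$
It therefore suffices to prove that $L'\ge g_{t-2}\,d$. This is trivial for $t=2$, so assume $t\ge3$.

We claim that for every $W\subseteq B\setminus A$,
$$\text{if there is a move between $A$ and $W$, then }\ \ell'(W)\ge t-2.\tag{4.2}$$
Let $C$ be a closest such move and let $X=C\setminus A\subseteq W$. There are $|X|-1$ hyperedges in $A\setminus C$. By Lemma 2.3, each of them raises the rank of $C$ by at most $k-2$. Submodularity of rank gives
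$$r(A\cup C)\le k|C|+(k-2)(|X|-1),$$
that is, $\eta(A\cup X)\ge2|X|-2$. Together with (4.1), this yields
$$\ell'(W)\ge\ell'(X)=\ell(X)+c(X)-2|X|\ge\ell(X)-2\ge t-2.$$

*The inductive step.* Let $Q=\{b\in B\setminus A:\ell'(b)=0\}$. Each $b\in Q$ has $c(b)\le1$, so $\eta(A\cup Q)\le|Q|$ by (4.1). Lemma 2.2 gives a feasible $A'$ with
$$(A\cap B)\cup Q\ \subseteq\ A'\ \subseteq\ A\cup Q,\qquad |A'|\ge|A|.$$
Since $\ell'(Q)=0<t-2$, claim (4.2) rules out a move between $A$ and $Q$. Hence $|A'|=|A|$.

On $B\setminus A'=(B\setminus A)\setminus Q$, the costs $\ell'$ are positive integers with total $L'$. Any move $C'$ between $A'$ and $B$ is also a move between $A$ and $Q\cup(C'\setminus A')$, so $\ell'(C'\setminus A')\ge t-2$ by (4.2). The inductive hypothesis, applied to $A'$, $B$, $\ell'$ and $t-2$, gives $L'\ge g_{t-2}\,d$. ∎

## 5. Conclusion.

For unweighted matroid $k$-parity, local search has the same worst-case ratio as it has for $k$-set packing, whatever the move size. In both proofs, choosing a closest move does the work of an explicit exchange construction. Our argument relies on all hyperedges having equal weight. It would be interesting to find an equally elementary proof of the weighted approximation scheme of Hajiaghayi and Mittal [4].

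## REFERENCES

[1] A. Calinescu and G. Călinescu, Analysis of the two-for-one swap heuristic for approximating the maximum independent set in a $k$-polymatroid, *Operations Research Letters* 59 (2025), 107217.

[2] T. Fujito, A 2/3-approximation of the matroid matching problem, in *Proc. ISAAC 1993*, LNCS 762, 185–190.

[3] H.N. Gabow and M. Stallmann, An augmenting path algorithm for linear matroid parity, *Combinatorica* 6 (1986), 123–150.

[4] M. Hajiaghayi and D. Mittal, Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection, arXiv:2612.07662, revised version.

[5] K. Hamada and S. Iwata, A shortest augmenting path algorithm for linear matroid parity, arXiv:2610.03030, 2026.

[6] C. Hurkens and A. Schrijver, On the size of systems of sets every $t$ of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems, *SIAM Journal on Discrete Mathematics* 2 (1989), 68–72.

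[7] T.A. Jenkyns, The efficacy of the "greedy" algorithm, in *Proc. 7th Southeastern Conference on Combinatorics, Graph Theory and Computing*, 1976, 341–350.

[8] P.M. Jensen and B. Korte, Complexity of matroid property algorithms, *SIAM Journal on Computing* 11 (1982), 184–190.

[9] Y. Kobayashi, K. Murota and K. Tanaka, Operations on M-convex functions on jump systems, *SIAM Journal on Discrete Mathematics* 21 (2007), 107–129.

[10] E.L. Lawler, "Combinatorial Optimization: Networks and Matroids," Holt, Rinehart and Winston, 1976.

[11] J. Lee, M. Sviridenko and J. Vondrák, Matroid matching: the power of local search, *SIAM Journal on Computing* 42 (2013), 357–379.

[12] L. Lovász, Matroid matching and some applications, *Journal of Combinatorial Theory, Series B* 28 (1980), 208–236.

[13] L. Lovász, The matroid matching problem, in "Algebraic Methods in Graph Theory, Vol. II," North-Holland, 1981, 495–517.
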